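\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\sys}{\texttt{CorgiPile}}
\newcommand{\E}{\mathbb{E}}

\title{\bf SGD without Full Data Shuffle: A Short Proof by Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\sys{} runs stochastic gradient descent (SGD) on a few randomly chosen data blocks at a time, after shuffling their tuples in a buffer. Xu et al.\ proved that its rate on strongly convex objectives interpolates between those of mini-batch SGD and full-shuffle SGD. Their proof is a long calculation with the joint distribution of the two levels of sampling.

In this paper, we give a short, self-contained proof of that theorem. We fix the buffer and compare one pass with the same pass read backwards. The block structure then enters only through the mean and variance of a sample average. The proof covers all parameters of the original theorem, allows larger learning rates, and removes the squared block size from the $1/T^2$ term. The same one-epoch inequality also handles non-convex objectives.
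\end{abstract}

\section{Introduction}

SGD works best on randomly ordered data, while disks are fastest when read in large blocks. The \sys{} algorithm of Xu et al.~\cite{xu} serves both needs by sampling $n$ out of $N$ blocks and shuffling only the tuples in those blocks.

\paragraph*{\underline{The Convergence Theorem}}
Let each block hold $b$ tuples, and let $\alpha=(n-1)/(N-1)$. The main theorem of~\cite{xu}, their Theorem~1, concerns strongly convex objectives. It bounds the error after $S$ epochs, or $T=Snb$ updates, by a constant times
\[
\frac{(1-\alpha)h_D\sigma^2}{T}+\frac{\alpha^2+(1-\alpha)^2(b-1)^2}{T^2}+\frac1{S^3},
\]
where $h_D\sigma^2/b$ bounds the variance of the average gradient of a block.

\paragraph*{\underline{Existing Proofs and Challenges}}
The difficulty lies in the middle term. The model moves during an epoch, which biases the gradients, and a bound on the size of this movement is too weak. One has to find cancellation in its mean effect.

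Following HaoChen and Sra~\cite{hs}, Xu et al.\ decompose the change in the squared distance to the optimum into five terms. They split one of these into three, and one of those into three again. They then compute the probability that two given tuples occupy two given positions, separately for tuples in the same block and in different blocks. The cancellation comes from subtracting an optimized multiple of a sum that vanishes at the optimum. Non-convex objectives require a second calculation of the same kind.

\paragraph*{\underline{Our Contributions}}
We consider the following question:
\begin{quote}\em
Can the cancellation be seen without computing the distribution of the shuffle?
\end{quote}

\textbf{C1. A Short Proof.}
Given two tuples $i\ne j$ in the buffer, $j$ precedes $i$ in exactly one of an order and its reverse, and the two orders are equally likely. This observation replaces the nested decomposition, the position probabilities and the optimization step. What remains is the usual descent argument for SGD. Cancellation under reversal is a known device for designing algorithms; see especially~\cite{npk,flipflop} and Section~\ref{sec:related}. Here it serves to analyze \sys{} unchanged.

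\textbf{C2. A Stronger Statement.}
The coefficient of $1/T^2$ becomes the variance of a single gradient, with no factor $(b-1)^2$. Only one of the two conditions on the learning rate in~\cite{xu} is needed.

\paragraph*{\underline{Overview}}
Section~\ref{sec:prelim} fixes the notation and recalls the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations and Definitions.}
We keep the notation of~\cite{xu} and add a few abbreviations.
\begin{itemize}
\item $F=\frac1m\sum_{i=1}^m f_i$ is the objective, $x^*$ is a global minimizer, and $H_i=\nabla^2f_i$.
\item $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces.
\item The blocks $B_1,\dots,B_N$, with $N\ge2$, partition $[m]$ into sets of size $b$.
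\item The buffer holds $n$ blocks, where $1\le n\le N$, and hence $K:=nb$ tuples. We put $T:=SK$.
\item $\alpha:=\frac{n-1}{N-1}$, \ $\beta:=\alpha^2+(1-\alpha)^2(b-1)^2$, \ and $\gamma:=n^3/N^3$. Thus $\gamma m^3/T^3=1/S^3$.
\end{itemize}

\subsection{The \sys{} Algorithm}

The algorithm starts at a fixed point $x_0^0$. Each epoch $s=0,\dots,S$ uses fresh randomness and has three steps.
\begin{enumerate}
\item (\textbf{Sample}) Draw $n$ distinct blocks uniformly. Their union is the buffer $\mathcal B$.
\item (\textbf{Shuffle}) Draw a uniform ordering $\psi(1),\dots,\psi(K)$ of $\mathcal B$.
\item (\textbf{Update}) Set $x_k^s=x_{k-1}^s-\eta_s\nabla f_{\psi(k)}(x_{k-1}^s)$ for $k=1,\dots,K$, and then $x_0^{s+1}=x_K^s$.
\end{enumerate}

\subsection{Intuition behind the Proof}

\begin{example}
Let the buffer hold three tuples with gradients $g_1,g_2,g_3$ at the start of the epoch. The table shows how far the model has moved when each tuple is read, to first order and in units of $-\eta_s$.
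\[
\begin{array}{c|ccc}
&\text{tuple }1&\text{tuple }2&\text{tuple }3\\\hline
\text{order }1,2,3&0&g_1&g_1+g_2\\
\text{order }3,2,1&g_2+g_3&g_3&0
\end{array}
\]
Column $i$ adds up to $(g_1+g_2+g_3)-g_i$. The partial sums have disappeared, leaving the total over the buffer and a single gradient.
\end{example}

\section{Convergence Analysis}\label{sec:analysis}

\begin{assumption}[as in \cite{xu}]\label{as}\leavevmode
\begin{enumerate}
\item Each $f_i$ is $C^2$, with $L$-Lipschitz gradient and $L_H$-Lipschitz Hessian.
\item On every run, $\|\nabla f_i(x_k^s)\|\le G$ for $i\in[m]$, $0\le k<K$ and $0\le s\le S$.
\item With $f_{B_l}=\frac1b\sum_{i\in B_l}f_i$, every $x$ satisfies
\[
\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2,
\qquad
\frac1N\sum_{l=1}^N\|\nabla f_{B_l}(x)-\nabla F(x)\|^2\le\frac{h_D\sigma^2}{b}.
\]
\end{enumerate}
\end{assumption}

The individual $f_i$ need not be convex.

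\medskip\noindent\textbf{Factors $V$ and $\tau$.}
Put $V:=(1-\alpha)h_D\sigma^2$. Let $\tau^2$ be the largest value of $\frac1m\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2$ over all possible epoch starts $x=x_0^s$ with $s\le S$. A variance is at most the second moment, so $\tau\le\min\{\sigma,G\}$.

\paragraph*{\underline{Strongly convex objective}}
As in~\cite{xu}, the bound is for the weighted average
\[
\bar x_S=\frac{\sum_{s=1}^S(s+a)^3x_0^s}{\sum_{s=1}^S(s+a)^3}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $F$ be $\mu$-strongly convex. Take $\eta_s=\frac{6}{bn\mu(s+a)}$ with $a\ge24L/\mu$. There is a constant $C=C(L,L_H,G,\mu)$ such that, for all $S\ge1$,
\begin{equation}\label{eq:strong}
\E[F(\bar x_S)-F(x^*)]\le C\left(\frac VT+\frac{\tau^2}{T^2}+\frac1{S^3}\right)+\frac{2a^3G^2}{\mu S^3}.
\end{equation}
In particular, with an implied constant depending only on $L,L_H,G,\mu$ and $a$,
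\begin{equation}\label{eq:orig}
\E[F(\bar x_S)-F(x^*)]\lesssim(1-\alpha)h_D\sigma^2\frac1T+\beta\frac1{T^2}+\gamma\frac{m^3}{T^3}.
\end{equation}
\end{theorem}

\noindent\textbf{Comparison to the original theorem.}
Inequality~\eqref{eq:orig} is Theorem~1 of~\cite{xu}, which also assumes $a\ge(8LG+24L^2+28L_HG)/\mu^2$. The implied constant depends on $a$ there too. It has to, since the iterates stop moving as $a\to\infty$.

Inequality~\eqref{eq:strong} can be of smaller order than~\eqref{eq:orig}. For $n=1$, $h_D\sigma^2=1$ and $S=\sqrt b$, it gives $O(b^{-3/2})$, while~\eqref{eq:orig} gives $O(b^{-1})$.

\medskip\noindent\textbf{Role of the shuffle.}
The proof uses one property of the Shuffle step: given the buffer, each order is as likely as its reverse. The same bounds therefore hold if a fair coin chooses between a forward and a backward scan of the buffer. This concerns the bounds only, and does not imply equal performance in practice.

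\paragraph*{\underline{Non-convex objective}}
Our one-epoch inequality does not use convexity, so it also yields the following.

\begin{theorem}\label{thm:nc}
Let Assumption~\ref{as} hold, and take a constant learning rate $\eta\le1/(4LK)$. With an implied constant depending only on $L,L_H$ and $G$,
\[
\frac1S\sum_{s=1}^S\E\|\nabla F(x_0^s)\|^2\lesssim\frac{F(x_0^0)-F(x^*)}{\eta T}+\eta V+\eta^2\beta+\eta^3K^3.
\]
\end{theorem}

Both learning rates in Theorem~2 of~\cite{xu} are admissible under the conditions on $S$ stated there. For $\alpha=1$, the choice $\eta=T^{-1/3}$ gives their rate $T^{-2/3}+m^3/T$. For $V>0$, the choice $\eta=(VT)^{-1/2}$ gives $\sqrt{V/T}+\beta/(VT)+K^3/(VT)^{3/2}$. This is also what their recursion gives. Their statement displays the last term as $K^3/((1-\alpha)T^{3/2})$, which agrees with ours if the $T$-independent factor $(1-\alpha)V^{-3/2}$ is absorbed into the constant.

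\section{Related Work}\label{sec:related}

\paragraph*{Block shuffling}
The algorithm, the factor $h_D$ and the bound~\eqref{eq:orig} are due to Xu et al.~\cite{xu}. Livne et al.~\cite{corgi2} add an offline step that lowers the block variance. We know of no earlier proof of~\eqref{eq:orig} for general $n$ and $b$ other than that of Xu et al.

\paragraph*{Full-shuffle SGD}
For $n=N$, HaoChen and Sra~\cite{hs} obtained the rate $1/T^2+m^3/T^3$ up to logarithms. The short analysis of Mishchenko et al.~\cite{mkr} needs no Hessian regularity, but its rate $m/T^2$ does not imply~\eqref{eq:orig}. Li~\cite{li} recently proved $1/T^2+m^2/T^3$, up to logarithms and under weaker assumptions, using moments of centered partial sums, reference iterates and a coupling of labels. That rate is sharper than ours for a full shuffle, but it concerns the case $n=N$ only.

\paragraph*{Reversal}
Combining an order with its reverse to cancel second-order errors is classical in splitting methods~\cite{strang}. Childs et al.~\cite{cos} use a random choice of direction in quantum simulation. In optimization, reversed passes appear in the FlipFlop method of Rajput et al.~\cite{flipflop} and in~\cite{chae,sw}. The closest work is by Nguyen et al.~\cite{npk}. They show that averaging the outputs of a pass and its reverse leaves the order-independent second-order term $\frac{\eta^2}2\sum_{i\ne j}H_i\nabla f_j$. Lemma~\ref{lem:bias} rests on the same cancellation, which we prove directly and apply conditionally on a random buffer.

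\paragraph*{Descent arguments}
The other ingredients are standard. They are the variance formula for sampling without replacement (used in~\cite{xu,mkr}), descent in function value under Polyak's inequality~\cite{polyak}, and telescoping with polynomial weights (as in~\cite{lsb,xu}).

\section{Conclusion}\label{sec:conclusion}

The two levels of \sys{} can be analyzed separately. Block sampling determines the variance of the buffer gradient, and reversal symmetry controls the bias within the buffer. Together they give one descent inequality, from which the convergence theorem follows by summation.

\appendix
\bigskip
\begin{center}{\Large\bf Proofs of the Theorems}\end{center}

\section{Preliminaries}

We use three textbook inequalities. Taylor's formula and Assumption~\ref{as}(1) give
\begin{gather}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2,\label{eq:smooth}\\
\|\nabla f_i(y)-\nabla f_i(x)-H_i(x)(y-x)\|\le\tfrac{L_H}2\|y-x\|^2,\label{eq:taylor}
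\end{gather}
where $\|H_i(x)\|\le L$. If $F$ is $\mu$-strongly convex, minimizing its quadratic lower bound at $x$ gives
\begin{equation}\label{eq:pl}
\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F(x^*)).
\end{equation}

\section{Proofs for \sys}

\subsection{One Epoch}

Consider an epoch that goes from $x$ to $x^+$ with learning rate $\eta$, and put $\theta=K\eta$. In this subsection, expectations are conditional on the earlier epochs, and $\nabla F$ stands for $\nabla F(x)$.

Let $g_i=\nabla f_i(x)$. For $i\in\mathcal B$, let $u_i$ be the iterate at which tuple $i$ is read, and let $d_i=\nabla f_i(u_i)-g_i$. Then
\[
x^+=x-\theta(g+e),\qquad\text{where}\quad g=\frac1K\sum_{i\in\mathcal B}g_i,\quad e=\frac1K\sum_{i\in\mathcal B}d_i.
\]
Each update has length at most $\eta G$, so
\begin{equation}\label{eq:crude}
\|u_i-x\|\le G\theta,\qquad\|d_i\|\le LG\theta,\qquad\|e\|\le LG\theta.
\end{equation}

\noindent\textbf{Bound of the variance.}
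The vectors $z_l=\nabla f_{B_l}(x)-\nabla F$ sum to zero and have mean square $v\le h_D\sigma^2/b$. Two of them drawn without replacement therefore have expected inner product $-v/(N-1)$. Since $g-\nabla F$ is the average of $n$ such draws,
\begin{equation}\label{eq:var}
\E g=\nabla F,\qquad\E\|g-\nabla F\|^2=\frac vn\left(1-\frac{n-1}{N-1}\right)\le\frac VK.
\end{equation}

\noindent\textbf{Bound of the bias.}
Let $D=L^2G+L_HG^2$.

\begin{lemma}\label{lem:bias}
$\|\E e\|\le L\theta\|\nabla F\|+r$, where $r=\frac12\big(L\theta\sqrt{V/K}+L\eta\tau+D\theta^2\big)$.
\end{lemma}

\begin{proof}
Run the epoch from $x$ on the same buffer in the reverse order, and mark its quantities with primes. This is an equally likely run, so it satisfies~\eqref{eq:crude}, and $\E e'=\E e$.

Fix $i\in\mathcal B$. Every other tuple of $\mathcal B$ precedes $i$ in exactly one of the two runs. Hence
\[
(u_i-x)+(u_i'-x)=-\eta\sum_{j\in\mathcal B\setminus\{i\}}(g_j+\tilde d_j),\qquad\text{with each }\tilde d_j\in\{d_j,d_j'\}.
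\]
The $g_j$ in this sum add up to $Kg-g_i$. By~\eqref{eq:crude}, the displayed vector thus has norm at most $\theta\|g\|+\eta\|g_i\|+LG\theta^2$. Applying~\eqref{eq:taylor} at $y=u_i$ and at $y=u_i'$ gives
\[
\|d_i+d_i'\|\le\|H_i(x)(u_i+u_i'-2x)\|+L_HG^2\theta^2\le L\theta\|g\|+L\eta\|g_i\|+D\theta^2.
\]
Average over $i\in\mathcal B$ and take expectations. Each tuple lies in $\mathcal B$ with probability $K/m$, so
\[
2\|\E e\|=\|\E(e+e')\|\le L\theta\,\E\|g\|+\frac{L\eta}m\sum_{i=1}^m\|g_i\|+D\theta^2.
\]
By Cauchy--Schwarz and~\eqref{eq:var}, $\E\|g\|\le\|\nabla F\|+\sqrt{V/K}$. Likewise $\frac1m\sum_i\|g_i\|\le\|\nabla F\|+\tau$. The lemma follows because $\eta\le\theta$.
\end{proof}

\noindent\textbf{Descent inequality.}
Suppose $L\theta\le1/4$. We use~\eqref{eq:smooth} with $\frac12\|g+e\|^2\le\|g\|^2+\|e\|^2$, and then \eqref{eq:crude}, \eqref{eq:var} and Lemma~\ref{lem:bias}:
\begin{align*}
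\E F(x^+)-F(x)
&\le-\theta\|\nabla F\|^2+\theta\|\nabla F\|\,\|\E e\|+L\theta^2\big(\|\nabla F\|^2+V/K+L^2G^2\theta^2\big)\\
&\le-\tfrac12\theta\|\nabla F\|^2+\theta\big(r\|\nabla F\|+L\eta V+L^3G^2\theta^3\big).
\end{align*}
Now $r\|\nabla F\|\le\frac1{12}\|\nabla F\|^2+3r^2$ and $3r^2\le\frac94(L^2\theta\eta V+L^2\eta^2\tau^2+D^2\theta^4)$. Using $L\theta\le1/4$ once more, we obtain
\begin{equation}\label{eq:epoch}
\E F(x^+)\le F(x)-\tfrac5{12}\theta\|\nabla F(x)\|^2+C_0\,\theta\big(\eta V+\eta^2\tau^2+\theta^3\big),
\end{equation}
where $C_0=\max\{2L,\ 3L^2,\ L^3G^2+D^2/L\}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Delta_s=\E F(x_0^s)-F(x^*)\ge0$ and write $t=s+a$. In epoch $s$ we have $\theta=6/(\mu t)$, and $a\ge24L/\mu$ ensures $L\theta\le1/4$. With $C_1=C_0\max\{1,6/\mu\}^4$, inequalities~\eqref{eq:epoch} and~\eqref{eq:pl} give
\[
\Delta_{s+1}\le\Big(1-\frac5t\Big)\Delta_s+C_1\Big(\frac V{Kt^2}+\frac{\tau^2}{K^2t^3}+\frac1{t^4}\Big).
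\]
Multiply by $t^4$ and use $t^4-4t^3\le(t-1)^4$:
\[
t^3\Delta_s\le(t-1)^4\Delta_s-t^4\Delta_{s+1}+C_1\Big(\frac{Vt^2}K+\frac{\tau^2t}{K^2}+1\Big).
\]
Sum over $s=1,\dots,S$. The first two terms on the right telescope to at most $a^4\Delta_1$. With $R=S+a$, we have $t\le R$, and the total weight is $\sum_st^3\ge(R^4-a^4)/4\ge SR^3/4$. Jensen's inequality now yields
\[
\E[F(\bar x_S)-F(x^*)]\le\frac{4a^4\Delta_1}{SR^3}+4C_1\Big(\frac V{KR}+\frac{\tau^2}{K^2R^2}+\frac1{R^3}\Big).
\]
Here $R\ge S$ and $R^3\ge aS^2$. Also $\Delta_1\le G^2/(2\mu)$, by~\eqref{eq:pl} and $\|\nabla F(x_0^1)\|\le G$. This proves~\eqref{eq:strong} with $C=4C_1$.

Since $1/S^3=\gamma m^3/T^3$ and $T\ge1$, inequality~\eqref{eq:orig} follows once we check that
\begin{equation}\label{eq:tau}
\tau^2\le4G^2\beta+2V.
\end{equation}
If $b\ge2$ or $\alpha\ge\frac12$, then $\beta\ge\frac14$, and so $\tau^2\le G^2\le4G^2\beta$. Otherwise the blocks are single tuples and $\alpha<\frac12$, and so $\tau^2\le h_D\sigma^2\le2V$. \qed

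\subsection{Proof of Theorem~\ref{thm:nc}}

Take expectations in~\eqref{eq:epoch}, sum over $s=0,\dots,S$, and divide by $\frac5{12}\theta S=\frac5{12}\eta T$. Since $F\ge F(x^*)$ and $S+1\le2S$,
\[
\frac1S\sum_{s=1}^S\E\|\nabla F(x_0^s)\|^2\le\frac{12}5\left(\frac{F(x_0^0)-F(x^*)}{\eta T}+2C_0\big(\eta V+\eta^2\tau^2+\eta^3K^3\big)\right).
\]
Finally, \eqref{eq:tau} and $\eta\le1/(4L)$ give $\eta^2\tau^2\le4G^2\eta^2\beta+\eta V/(2L)$. \qed

\end{document}
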